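# An Elementary Derivation of the Cramér-Rao-Induced Bound for CP Tensor Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tichavský, Phan and Koldovský expressed the Cramér-Rao-induced bound (CRIB) on the angular error of a factor in the canonical polyadic (CP) decomposition in a form computable in $O(NR^6)$ operations, where $N$ is the tensor order and $R$ the rank. This paper gives a short, self-contained proof of their result. The argument uses the product rule of differentiation and two substitutions in the normal equations. It needs neither the Woodbury identity nor the inverse of a partitioned matrix, and it shows exactly when the inverses in the formula exist. As a supplement, the same equations give a recursion of the same cost for those stable decompositions to which the original formula does not apply.

**Index Terms:** Canonical polyadic decomposition; Cramér-Rao lower bound; angular error; normal equations; stability

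## I. Introduction

The CP, or CANDECOMP/PARAFAC, decomposition writes a multiway array as a sum of rank-one terms. In chemometrics and blind source separation the individual factors have a physical meaning, so one needs to know how accurately they can be recovered from noisy data. Each factor is determined only up to scale, and its error is therefore measured by an angle.

The Cramér-Rao lower bound (CRLB) for the CP model was studied by Liu and Sidiropoulos [2]. The induced bound on the angular error was introduced in [3] and evaluated for three-way tensors in [4]. For general order, Phan, Tichavský and Cichocki [5] reduced the inversion of the approximate Hessian to that of an $NR^2\times NR^2$ matrix. Tichavský, Phan and Koldovský [1, Theorems 3 and 4] then obtained a formula for the CRIB that involves only matrices of size at most $R^2\times R^2$. That formula is the subject of this paper.

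The derivation in [1] imports the Hessian decomposition of [5], applies the Woodbury identity, inverts a partitioned matrix, and applies the Woodbury identity again. The final simplifications are left to the reader. The $O(NR^6)$ count was extended to the whole Hessian in [6]. A later presentation of that approach, for a related Hessian, also uses two nested Woodbury inversions [7, Section II-C]. The pseudoinverse treatment of the CRLB in [8] relies on the same identity.

This paper solves the normal equations directly, keeping the unknowns as matrices. The outcome is as follows.

- Theorems 3 and 4 of [1] are proved in full, as Theorems 1 and 2 below, together with the existence of the inverses in them.
- The invariance properties of the CRIB follow by a change of variables.
- The cost $O(NR^6)$ is shown to hold for every stable decomposition. This supplement is not used in the main proof.

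Both ingredients of the main proof have precedents. The formula for the product of the Hessian with a vector is used in matrix-free Gauss-Newton methods [9], [10], and is equivalent to the decomposition in [5]. The identity (9) below is a division-free form of the splitting into block-diagonal and low-rank parts in [1, Appendix B] and [7]. The contribution here is to obtain both by differentiating a product, and to reach the formula of [1] from them by substitution alone.

Section II contains the main proof. Section III treats the cases outside the assumptions of the formula, Section IV gives an example of such a case, and Section V concludes.

## II. Derivation of the CRIB

### A. Cramér-Rao bound in the CP model

Consider the real tensor

$$
\mathcal Y(\theta)=\sum_{r=1}^R a_r^{(1)}\circ\cdots\circ a_r^{(N)},\qquad N\ge2, \tag{1}
$$

observed in additive i.i.d. Gaussian noise of zero mean and variance $\sigma^2$. The factor matrices $A_n=[a_1^{(n)},\dots,a_R^{(n)}]$ have size $I_n\times R$ and nonzero columns, and $\theta$ stacks $\operatorname{vec}A_1,\dots,\operatorname{vec}A_N$. By symmetry, it suffices to study the factor $a_1=a_1^{(1)}$.

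Let $\circledast$ and $\oslash$ denote elementwise multiplication and division. Put

$$
C_n=A_n^TA_n,\qquad \Gamma_{nk}=\mathop{\circledast}_{l\notin\{n,k\}}C_l . \tag{2}
$$

As in [1], the matrices $\Gamma_{nn}$ are assumed invertible throughout. Let $e_r$ be the $r$th coordinate vector, $g=e_1^T\Gamma_{11}^{-1}$ and $g_{11}=ge_1$. Write $\operatorname{dvec}(M)=\operatorname{diag}(\operatorname{vec}M)$, and let $P$ be the permutation matrix with $P\operatorname{vec}M=\operatorname{vec}M^T$ for $R\times R$ matrices $M$. It commutes with $\operatorname{dvec}(M)$ when $M$ is symmetric.

The Fisher information is $H/\sigma^2$, where $H=J^TJ$ and $J$ is the Jacobian of $\operatorname{vec}\mathcal Y(\theta)$. To remove the scale ambiguity, choose $(I_n-1)\times I_n$ matrices $E_n$ of full row rank, $n\ge2$, and set

$$
E=\operatorname{bdiag}(I_{RI_1},I_R\otimes E_2,\dots,I_R\otimes E_N),\qquad H_E=EHE^T. \tag{3}
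$$

The decomposition is called *stable* if $H_E$ is invertible for some such choice. With $\Pi_a^\perp=I-aa^T/\|a\|^2$, the bounds are

$$
\operatorname{CRLB}(a_1)=\sigma^2[H_E^{-1}]_{1:I_1,1:I_1},\qquad
\operatorname{CRIB}(a_1)=\frac{\operatorname{tr}[\Pi_{a_1}^\perp\operatorname{CRLB}(a_1)]}{\|a_1\|^2}. \tag{4}
$$

The map $a\mapsto a/\|a\|$ has Jacobian $\Pi_a^\perp/\|a\|$, so the CRIB is the trace of the Cramér-Rao matrix for the direction of $a_1$. Unit vectors at angle $\alpha$ have squared distance $\alpha^2+O(\alpha^4)$, which explains its use for the angular error [3].

Let $\Pi_1=I$, and for $n\ge2$ let $\Pi_n$ be the orthogonal projector onto the range of $E_n^T$. Define

$$
X_1=A_1^T\Pi_{a_1}^\perp A_1,\qquad X_n=A_n^T\Pi_nA_n\quad(n\ge2),\qquad
\Psi_n=\Gamma_{nn}^{-1}\otimes(A_n^T\Pi_nA_n)\quad(n\ge1). \tag{5}
$$

The *standard choice*, used in [1], is $\Pi_n=\Pi^\perp_{a_1^{(n)}}$ for $n\ge2$. It gives $X_n=C_n-C_ne_1e_1^TC_n/(C_n)_{11}$ for all $n$. Our proofs hold for any choice.

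Finally, let $\Psi=\operatorname{bdiag}(\Psi_1,\dots,\Psi_N)$, and let $K$ be the matrix with blocks $K_{nk}$, where

$$
K_{nk}=(1-\delta_{nk})P\operatorname{dvec}(\Gamma_{nk}),\qquad
B_0=\left[K(I+\Psi K)^{-1}\right]_{1:R^2,1:R^2}. \tag{6}
$$

### B. The product rule

For arbitrary $R\times R$ matrices $M_1,\dots,M_N$, put

$$
\Gamma_n(\varepsilon)=\mathop{\circledast}_{k\ne n}(C_k+\varepsilon M_k^T),\qquad
T_n=\Gamma_n'(0)=\sum_{k\ne n}\Gamma_{nk}\circledast M_k^T. \tag{7}
$$

If $m$ and $t$ stack the vectors $m_n=\operatorname{vec}M_n$ and $t_n=\operatorname{vec}T_n$, then (7) says that $t=Km$.

Now let $u$ stack the vectorizations of $I_n\times R$ matrices $U_n$, and take $M_n=A_n^TU_n$. The $n$th block of $J^T\operatorname{vec}\mathcal Z$, read as a matrix, has as its $r$th column the contraction of the tensor $\mathcal Z$ with all $a_r^{(k)}$, $k\ne n$. For $\mathcal Z=\mathcal Y(\theta+\varepsilon u)$ this matrix is $(A_n+\varepsilon U_n)\Gamma_n(\varepsilon)$. Differentiating at $\varepsilon=0$, with $J$ fixed, gives

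$$
(Hu)_n=\operatorname{vec}(U_n\Gamma_{nn}+A_nT_n). \tag{8}
$$

Next, for arbitrary $M_1,\dots,M_N$, the full product $(C_n+\varepsilon M_n^T)\circledast\Gamma_n(\varepsilon)$ does not depend on $n$. Neither does its derivative:

$$
C_n\circledast T_n+\Gamma_{nn}\circledast M_n^T=C_1\circledast T_1+\Gamma_{11}\circledast M_1^T. \tag{9}
$$

Thus mode $n$ interacts with the other modes only through the two matrices $M_1$ and $T_1$. This is the reason why the cost is linear in $N$.

### C. The induced bound on angular error

**Theorem 1** (cf. [1, Theorem 3]): The matrix $H_E$ is invertible if and only if $I+\Psi K$ is. In that case

$$
\operatorname{CRIB}(a_1)=\frac{\sigma^2}{\|a_1\|^2}\Big\{(I_1-1)g_{11}-\operatorname{tr}\big[B_0\big((g^Tg)\otimes X_1\big)\big]\Big\}. \tag{10}
$$

**Proof:** Fix $v\in\mathbb R^{I_1}$ and consider the equation $H_E\xi=(v^T,0,\dots,0)^T$. In terms of $u=E^T\xi$, by (8), it reads

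$$
U_n=\Pi_nU_n,\qquad \Pi_n(U_n\Gamma_{nn}+A_nT_n)=\delta_{n1}ve_1^T .
$$

These two conditions together are equivalent to

$$
U_n=(\delta_{n1}ve_1^T-\Pi_nA_nT_n)\Gamma_{nn}^{-1},\qquad n=1,\dots,N. \tag{11}
$$

Multiply by $A_n^T$ and vectorize. With $b=(g\otimes A_1)^Tv$, the result is

$$
m_n+\Psi_nt_n=\delta_{n1}b\quad(n=1,\dots,N),\qquad t=Km. \tag{12}
$$

Conversely, given a solution of (12), define $U_n$ by (11). Then $A_n^TU_n=M_n$, so $u$ solves the original equation. The solutions of the two systems therefore correspond one to one. Since the matrix of (12) is $I+\Psi K$, taking $v=0$ proves the first assertion.

In the invertible case, (6) says that $t_1=B_0b$. The first column of (11) for $n=1$ then gives

$$
\sigma^{-2}\operatorname{CRLB}(a_1)\,v=U_1e_1=g_{11}v-A_1T_1g^T=\big[g_{11}I-(g\otimes A_1)B_0(g\otimes A_1)^T\big]v .
$$

Insert this in (4), and use $\operatorname{tr}\Pi_{a_1}^\perp=I_1-1$ and $(g\otimes A_1)^T\Pi_{a_1}^\perp(g\otimes A_1)=(g^Tg)\otimes X_1$. ∎

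**Theorem 2** (cf. [1, Theorem 4]): Suppose that no $C_n$ has a zero entry, and that the matrices

$$
S_n=I-\Psi_n\operatorname{dvec}(\Gamma_{nn}\oslash C_n)P,\qquad n=2,\dots,N,
$$

are invertible. Put $\Delta_n=\operatorname{dvec}(C_1\oslash C_n)$ and

$$
W=\sum_{n=2}^NK_{1n}S_n^{-1}\Psi_n\Delta_n,\qquad
Y=\sum_{n=2}^NK_{1n}S_n^{-1}\Psi_nK_{1n},\qquad
V=W-Y\Psi_1. \tag{13}
$$

Then $I+V$ is invertible if and only if $H_E$ is, and in that case

$$
B_0=-(I+V)^{-1}Y=\big[-I+V(I+V)^{-1}\big]Y. \tag{14}
$$

**Proof:** Consider (12) for an arbitrary $b\in\mathbb R^{R^2}$. For $n\ge2$, dividing (9) elementwise by $C_n$ gives

$$
t_n=\Delta_nt_1+K_{1n}m_1-\operatorname{dvec}(\Gamma_{nn}\oslash C_n)Pm_n .
$$

Hence (12) is equivalent to

$$
m_1=b-\Psi_1t_1,\qquad
m_n=-S_n^{-1}\Psi_n(\Delta_nt_1+K_{1n}m_1)\quad(n\ge2),\qquad
t_1=\sum_{n=2}^NK_{1n}m_n .
$$

The first two formulas express $m$ through $t_1$. Substituted in the third, they give $t_1=-Wt_1-Y(b-\Psi_1t_1)$, that is,

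$$
(I+V)t_1=-Yb. \tag{15}
$$

So the solutions of (12) and (15) correspond one to one. Taking $b=0$ and using Theorem 1 proves the assertion on invertibility. Comparing (15) with $t_1=B_0b$ proves (14). ∎

This completes the proof of the main result of [1]. Given the $C_n$ and $X_n$, formulas (10), (13) and (14) require $O(N)$ products and inversions of matrices of size at most $R^2\times R^2$. The cost is therefore $O(NR^6)$.

The invertibility of $S_n$ is implicit in [1], where $S_n^{-1}$ is part of the statement. Section IV shows that it does not follow from the other assumptions.

The direct proof also avoids a faulty step in Appendix B of the arXiv version of [1]. The matrix called $Q$ there is treated as block diagonal, although for $N\ge3$ its off-diagonal blocks $-\Psi_nK_{n1}\Psi_1K_{1k}$ are in general nonzero. The stated formula is nevertheless correct, as Theorem 2 shows.

### D. Properties of the bound

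For the standard choice, (10) shows that the CRIB depends only on $\sigma^2$, $I_1$ and the matrices $C_n$. To state the other properties, let $q_n$ span the kernel of $E_n$. Call the choice of $E$ *admissible* if $q_n^Ta_r^{(n)}\ne0$ for all $n\ge2$ and all $r$. Admissible choices always exist, and the standard choice is admissible when no $C_n$ has a zero entry.

**Theorem 3** (cf. [1, Section II-A and Theorem 5]): Let the decomposition be stable.

1. The matrix $H_E$ is invertible exactly for the admissible choices, and all of them give the same CRIB.
2. The quantity $\|a_1\|^2\operatorname{CRIB}(a_1)/\sigma^2$ is unchanged when the columns of $A_1$ are multiplied by nonzero scalars.

**Proof:** See Appendix A.

## III. Special Cases

Formula (14) is unavailable when two columns of a factor matrix are orthogonal, or when some $S_n$ is singular. In [1] such cases are handled by perturbing the matrices $C_n$ or by separate calculations. They can all be covered by applying the product rule one mode at a time. This leads to the usual block elimination for a quasiseparable matrix [11].

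Put $D_n=\operatorname{dvec}(C_n)$, $D_{<n}=\prod_{k<n}D_k$ and $D_{>n}=\prod_{k>n}D_k$. Starting from $Q_{N+1}=0$, define for $n=N,\dots,2$

$$
\begin{aligned}
F_n&=PD_{>n}+D_{<n}Q_{n+1}D_n,\\
\Sigma_n&=I+\Psi_nD_{<n}Q_{n+1}D_{<n},\\
Q_n&=D_nQ_{n+1}D_n-F_n^T\Sigma_n^{-1}\Psi_nF_n .
\end{aligned} \tag{16}
$$

**Theorem 4:** If $H_E$ is invertible, then so are all $\Sigma_n$ and $I+\Psi_1Q_2$, and

$$
B_0=Q_2(I+\Psi_1Q_2)^{-1}.
$$

**Proof:** See Appendix B.

By (8), the diagonal blocks of $H_E$ for $n\ge2$ are $\Gamma_{nn}\otimes E_nE_n^T$, and the first one is $\Gamma_{11}\otimes I$. So if all $I_n\ge2$, stability already implies our standing assumption on $\Gamma_{nn}$. With any admissible choice of $E$, Theorems 1 and 4 then give the CRIB of every stable decomposition in $O(NR^6)$ operations from the $C_n$ and $X_n$.

## IV. Example

Let $N=3$ and $R=2$. Take unit columns whose inner products in the three modes are $1/2$, $1/4$ and $1/2$, and use the standard choice of $E$. No $C_n$ has a zero entry.

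The decomposition is stable. Indeed, invertible changes of basis in the three modes turn it into $e_1\circ e_1\circ e_1+e_2\circ e_2\circ e_2$. A first-order variation of the $r$th term is supported on entries with at least two indices equal to $r$, and these two supports are disjoint. Hence the kernel of $J$ contains only the rescalings of the individual terms, and Appendix A shows that $H_E$ is invertible.

However, $\Gamma_{22}=C_2$ and $X_2=\operatorname{diag}(0,15/16)$. It follows that

$$
S_2\operatorname{vec}M=\operatorname{vec}(M-X_2M^TC_2^{-1})=0
\qquad\text{for}\qquad
M=\begin{bmatrix}0&0\\-1/4&1\end{bmatrix}.
$$

Thus $S_2$ is singular and (14) is undefined, while Theorem 4 applies. This is an instance of the vanishing denominators noted after Theorem 6 of [1].

## V. Conclusions

The CRIB formula of Tichavský, Phan and Koldovský follows from the product rule and two substitutions. The first passes from the perturbations $U_n$ to the small matrices $A_n^TU_n$, and the second expresses all of these through the single matrix $T_1$. Both are reversible, so they also settle the existence of the inverses. Eliminating the modes one at a time removes the remaining restrictions at the same order of cost. All statements concern exact arithmetic, and rounding errors have not been studied here.

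## Appendix A

**Proof of Theorem 3**

Let $\mathcal S$ be the space of scaling directions, that is, of vectors $u$ with $U_n=A_n\Lambda_n$, where the $\Lambda_n$ are diagonal and sum to zero. Then $J\mathcal S=0$. The range of $E^T$ is

$$
\mathcal U=\{u:\ q_n^TU_n=0\text{ for }n\ge2\},
$$

and $H_E$ is invertible exactly when $J$ is injective on $\mathcal U$.

If $q_n^Ta_r^{(n)}=0$, then $\Lambda_n=-\Lambda_1=e_re_r^T$, with the other $\Lambda_k$ zero, gives a nonzero element of $\mathcal S\cap\mathcal U$. So $H_E$ is singular.

If the choice is admissible, then for every $u$ the conditions $q_n^T(U_n+A_n\Lambda_n)=0$ determine $\Lambda_2,\dots,\Lambda_N$ uniquely. Hence $\mathcal U$ is a complement of $\mathcal S$. The matrix $H_E$ is then invertible exactly when $\ker J=\mathcal S$, a condition that does not involve $E$.

In the invertible case, completing the square gives

$$
v^T\operatorname{CRLB}(a_1)v=\sigma^2\max_{u\in\mathcal U}\big\{2v^TU_1e_1-\|Ju\|^2\big\}. \tag{17}
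$$

For $v\perp a_1$, adding an element of $\mathcal S$ to $u$ does not change the expression in braces. The maximum may therefore be taken over all $u$, and it does not depend on $E$. Summing over an orthonormal basis of $a_1^\perp$ proves part 1.

For part 2, replace $A_1$ by $A_1\Lambda$, with $\Lambda$ diagonal and invertible, and replace $U_n$ by $U_n\Lambda^{-1}$ for $n\ge2$. This preserves $\mathcal U$, $U_1$ and $Ju$. It therefore preserves stability and the value (17). The projector $\Pi_{a_1}^\perp$ is also unchanged, so the claim follows from (4). ∎

## Appendix B

**Proof of Theorem 4**

For arbitrary $m$, define

$$
w_n=\sum_{k\le n}\Big(\prod_{l\le n,\ l\ne k}D_l\Big)m_k,\qquad
z_n=P\sum_{k\ge n}\Big(\prod_{l\ge n,\ l\ne k}D_l\Big)m_k,
$$

so that $w_0=z_{N+1}=0$. These definitions and $t=Km$ give

$$
w_n=D_nw_{n-1}+D_{<n}m_n,\qquad
z_n=D_nz_{n+1}+PD_{>n}m_n,\qquad
t_n=PD_{>n}w_{n-1}+D_{<n}z_{n+1}. \tag{18}
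$$

We prove the following claim by downward induction on $n=N+1,\dots,2$:

> The matrix $Q_n$ is well defined and symmetric. For any $m_1,\dots,m_{n-1}$, the equations of (12) with indices $n,\dots,N$ have a unique solution $m_n,\dots,m_N$, and this solution satisfies $z_n=Q_nw_{n-1}$.

The claim is trivial for $N+1$. Assume it for $n+1$, and solve equations $n+1,\dots,N$ in terms of $m_1,\dots,m_n$. Inserting $z_{n+1}=Q_{n+1}w_n$ in (18) gives

$$
t_n=F_nw_{n-1}+D_{<n}Q_{n+1}D_{<n}m_n,\qquad
z_n=D_nQ_{n+1}D_nw_{n-1}+F_n^Tm_n. \tag{19}
$$

The $n$th equation of (12) becomes $\Sigma_nm_n=-\Psi_nF_nw_{n-1}$.

To see that $\Sigma_n$ is invertible, suppose $\Sigma_nm_n=0$ and take $m_1=\dots=m_{n-1}=0$. Then equations $n,\dots,N$ all hold. Put $U_k=0$ for $k<n$ and $U_k=-\Pi_kA_kT_k\Gamma_{kk}^{-1}$ for $k\ge n$. Then $u\in\mathcal U$ and $A_k^TU_k=M_k$ for every $k$. By (8) and $U_k=\Pi_kU_k$,

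$$
u^THu=\sum_{k\ge n}\operatorname{tr}\big[U_k^T(U_k\Gamma_{kk}+\Pi_kA_kT_k)\big]=0 .
$$

Since $H_E$ is positive definite, $u=0$, and hence $m_n=0$.

Thus $m_n=-\Sigma_n^{-1}\Psi_nF_nw_{n-1}$, and (19) gives $z_n=Q_nw_{n-1}$. Since $\Sigma_n\Psi_n=\Psi_n\Sigma_n^T$, the matrix $\Sigma_n^{-1}\Psi_n$ is symmetric, and so is $Q_n$. This completes the induction.

Finally, $w_1=m_1$ and $t_1=z_2=Q_2m_1$, so the first equation of (12) reads $(I+\Psi_1Q_2)m_1=b$. By Theorem 1 it is solvable for every $b$. Hence $I+\Psi_1Q_2$ is invertible, and $B_0b=t_1=Q_2(I+\Psi_1Q_2)^{-1}b$. ∎
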